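# A DIRECT PROOF OF THE CONVERGENCE RATE OF THE RELAXED INERTIAL PROXIMAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Attouch and Cabot obtained the convergence rate of the values for the relaxed inertial proximal algorithm by viewing it as a gradient method on Moreau envelopes. We prove their theorem, with the same hypotheses and the same constant, from a four-line computation on the nonsmooth function itself. The proof needs no descent rule, and no convexity or smoothness of the envelopes. The same computation gives their results on the velocities and the iterates. With one weight changed, it extends the rate to relaxation parameters up to the sharp value $4/3$.

*Key words and phrases.* Inertial proximal method; Lyapunov analysis; Moreau envelope; nonsmooth convex minimization; relaxation.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous. For $\mu>0$, its Moreau envelope is

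$$\Phi_\mu(y)=\min_{\xi\in\mathcal H}\Big\{\Phi(\xi)+\frac1{2\mu}\|y-\xi\|^2\Big\}.\tag{1}$$

The unique minimizer $q=\operatorname{prox}_{\mu\Phi}(y)$ satisfies the optimality condition $y-q\in\mu\,\partial\Phi(q)$, that is (see Appendix A),

$$\mu\Phi(q)\le\mu\Phi(\xi)+\langle y-q,\,q-\xi\rangle\qquad\text{for all }\xi\in\mathcal H.\tag{2}$$

Starting from $x_0,x_1\in\mathcal H$, the Relaxed Inertial Proximal Algorithm of Attouch-Cabot [2, 3] computes, for $k\ge1$,

$$\text{(RIPA)}\qquad\begin{cases}y_k=x_k+\alpha_k(x_k-x_{k-1})\\ x_{k+1}=(1-\rho_k)y_k+\rho_k\operatorname{prox}_{\mu_k\Phi}(y_k).\end{cases}$$

The main result of [3], Theorem 2.5 there, bounds $\Phi_{\mu_k}(x_k)-\min\Phi$ in terms of the inertial coefficients. We derive it directly from (1), (2) and the convexity of $\Phi$. The proof occupies Sections 2.1 and 2.2, and the later sections contain by-products.

**1.1. The inertial coefficients.** As in [1, 3], the coefficients $\alpha_k\ge0$ are required to satisfy

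$$(K_0)\qquad t_k:=1+\sum_{l=k}^{+\infty}\prod_{j=k}^{l}\alpha_j<+\infty\quad\text{for every }k\ge1.$$

Then $t_k\ge1$, and factoring $\alpha_k$ out of the series gives

$$\alpha_kt_{k+1}=t_k-1.\tag{3}$$

**1.2. Links with gradient methods.** The proof in [3] reduces (RIPA) to an accelerated gradient method of Nesterov type [10]. This reduction rests on four facts:

- $\Phi_\mu$ is convex;
- $\Phi_\mu$ is differentiable, with gradient $\frac1\mu(I-\operatorname{prox}_{\mu\Phi})$;
- this gradient is $\frac1\mu$-Lipschitz, because the proximal mapping is firmly nonexpansive;
- convex functions with a Lipschitz gradient obey the descent rule [3, Lemma 2.1].

The Lyapunov argument of Beck-Teboulle [7] is then applied. The shortest form of that argument known to us tests the descent rule once, at a convex combination of $x_k$ and a minimizer; see Tseng [12], Chambolle-Dossal [8], and the recent exposition by Bauschke-Moursi [6, Appendix A]. For (RIPA), this shortens the final computation but still requires the four facts above.

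**1.3. A direct approach.** Our proof uses none of these facts. We bound the envelope at $x_{k+1}$ by inserting in (1) the point $\operatorname{prox}_{\mu_k\Phi}(y_k)$, which the algorithm has just computed. We then apply (2) once, at a convex combination of a minimizer and the *proximal point* of $x_k$. The quadratic terms balance exactly, whatever the relaxation parameter in $]0,1]$.

The Lyapunov sequence is that of [3, 7], and the use of a convex combination comes from [8, 12]. Arguing from (2) is classical without relaxation, see Güler [9]. Wang-Ma-Yang-Zhou [13, Section 3] argue in this way for relaxed and over-relaxed steps, with a fixed proximal parameter and no inertia. Our contribution is the computation (6) below, which treats inertia, relaxation and varying proximal parameters together, and its variant in Section 3.2.

## 2. RATE OF CONVERGENCE OF (RIPA)

We set $s_k=\rho_k\mu_k$ and work under the hypotheses of [3]:

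$$(H)\quad\begin{cases}\bullet\ \Phi\text{ is proper, convex and lower semicontinuous, and }S:=\operatorname{argmin}\Phi\neq\emptyset;\\ \bullet\ \alpha_k\ge0\text{ and }0<\rho_k\le1\text{ for all }k\ge1;\\ \bullet\ (\mu_k)\text{ and }(s_k)\text{ are positive and nondecreasing.}\end{cases}$$

Given a sequence $(x_k)$ generated by (RIPA), put $p_k=\operatorname{prox}_{\mu_k\Phi}(x_k)$ and

$$e_k:=\Phi_{\mu_k}(x_k)-\min\Phi=\big(\Phi(p_k)-\min\Phi\big)+\frac1{2\mu_k}\|x_k-p_k\|^2.\tag{4}$$

### 2.1. A preliminary inequality

**Proposition 2.1.** *Assume $(H)$. Let $k\ge1$, $x^*\in S$, $\theta\in[0,1]$ and $u=\theta x_k+(1-\theta)x^*$. Then*

$$e_{k+1}+\frac1{2s_{k+1}}\|x_{k+1}-u\|^2\le\theta e_k+\frac1{2s_k}\|y_k-u\|^2.\tag{5}$$

*Proof.* After a translation and the addition of a constant, we may suppose that $x^*=0$ and $\Phi(0)=0$. Write $\mu=\mu_k$, $\rho=\rho_k$, and

$$q=\operatorname{prox}_{\mu\Phi}(y_k),\qquad d=y_k-q,\qquad r=\theta(x_k-p_k).$$

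Thus $x_{k+1}=y_k-\rho d=q+(1-\rho)d$. We have

$$\begin{aligned}2\mu e_{k+1}&\le2\mu\Phi(q)+(1-\rho)\|d\|^2\\&\le2\mu\theta\Phi(p_k)+2\langle d,q-\theta p_k\rangle+(1-\rho)\|d\|^2\\&=2\mu\theta\Phi(p_k)+\big[2\langle d,r\rangle-\|d\|^2\big]+\big[2\langle d,y_k-u\rangle-\rho\|d\|^2\big]\\&\le2\mu\theta e_k+\tfrac1\rho\big(\|y_k-u\|^2-\|x_{k+1}-u\|^2\big).\end{aligned}\tag{6}$$

The first line takes $\xi=q$ in (1), and uses $\mu_{k+1}\ge\mu$ and $(1-\rho)^2\le1-\rho$. The second takes $\xi=\theta p_k$ in (2), and uses $\Phi(\theta p_k)\le\theta\Phi(p_k)$. The third substitutes $q-\theta p_k=(y_k-u)+r-d$. For the fourth, bound the first bracket by $\|r\|^2\le\theta\|x_k-p_k\|^2$, use (4), and complete the square in the second bracket.

Dividing by $2\mu$ and using $s_{k+1}\ge s_k$ gives (5). $\square$

### 2.2. Rate of convergence of the values

The main theorem follows by choosing $\theta$ and summing.

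**Theorem 2.2** (Attouch-Cabot [3, Theorem 2.5]). *Assume $(H)$, $(K_0)$ and*

$$(K_1)\qquad t_{k+1}^2-t_k^2\le t_{k+1}\quad\text{for every }k\ge1.$$

*Let $(x_k)$ be generated by (RIPA), and set*

$$C=t_1^2\big(\Phi_{\mu_1}(x_1)-\min\Phi\big)+\frac1{\rho_1\mu_1}\big(\operatorname{dist}(x_0,S)^2+t_1^2\|x_1-x_0\|^2\big).$$

(i) *For every $k\ge1$,*

$$\Phi_{\mu_k}(x_k)-\min\Phi\le\frac C{t_k^2},\qquad\Phi(p_k)-\min\Phi\le\frac C{t_k^2},\qquad\|x_k-p_k\|^2\le\frac{2C\mu_k}{t_k^2}.$$

(ii) *If, for some $m\in[0,1[$,*

$$(K_1^+)\qquad t_{k+1}^2-t_k^2\le m\,t_{k+1}\quad\text{for every }k\ge1,$$

*then*

$$\sum_{k=1}^{+\infty}t_{k+1}\big(\Phi_{\mu_k}(x_k)-\min\Phi\big)\le\frac C{1-m}.$$

*Proof.* Fix $x^*\in S$, and put

$$z_k=x_{k-1}+t_k(x_k-x_{k-1}),\qquad\mathcal E_k=t_k^2e_k+\frac1{2s_k}\|z_k-x^*\|^2.$$

Take $\theta=1-1/t_{k+1}$ in Proposition 2.1. Then $t_{k+1}(x_{k+1}-u)=z_{k+1}-x^*$ and, by (3), $t_{k+1}(y_k-u)=z_k-x^*$. Multiplied by $t_{k+1}^2$, inequality (5) therefore reads

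$$\mathcal E_{k+1}+\delta_ke_k\le\mathcal E_k,\qquad\text{where }\delta_k=t_k^2-t_{k+1}^2+t_{k+1}.\tag{7}$$

Summing, we obtain for every $n\ge1$

$$t_n^2e_n+\sum_{k=1}^{n-1}\delta_ke_k\le\mathcal E_1\le t_1^2e_1+\frac1{s_1}\big(\|x_0-x^*\|^2+t_1^2\|x_1-x_0\|^2\big).$$

The infimum of the right-hand side over $x^*\in S$ is $C$. Under $(K_1)$ we have $\delta_k\ge0$, which gives (i) because both terms in (4) are nonnegative. Under $(K_1^+)$ we have $\delta_k\ge(1-m)t_{k+1}$, which gives (ii). $\square$

**Remark 2.3.** The mechanism of (6) is that the optimality condition supplies a gain of $2\|d\|^2$. Moving from $q$ to $x_{k+1}$ costs $(1-\rho)\|d\|^2$, moving from $p_k$ to $x_k$ costs $\|d\|^2$, and completing the square costs $\rho\|d\|^2$. These costs add up to the gain for every $\rho\in\,]0,1]$.

**Remark 2.4.** The monotonicity of $(\mu_k)$ enters only in the first line of (6), where $\mu_{k+1}\ge(1-\rho_k)\mu_k$ is enough. Theorem 2.2 thus holds under this weaker condition, the other hypotheses being unchanged.

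### 2.3. Velocities and iterates

The choice $\theta=1$ in (5) recovers Theorems 2.9 and 2.10 of [3]. The deduction follows [3] and Attouch-Peypouquet [4]. Set

$$v_k=\frac1{2s_k}\|x_k-x_{k-1}\|^2,\qquad W_k=e_k+v_k,\qquad T_k=\sum_{i=1}^kt_i.$$

**Corollary 2.5.** *Assume $(H)$, $(K_0)$, $(K_1^+)$, and $\alpha_k\le1$ for all $k$.*

(i) *We have $\sum_kt_kW_k<+\infty$, $W_k=o(1/T_k)$ and $W_k=o(1/t_k^2)$.*

(ii) *If $(s_k)$ and $(\mu_k/T_k)$ are bounded, then $\|x_k-p_k\|\to0$ and $(x_k)$ converges weakly to a point of $S$.*

*Proof.* (i) For $\theta=1$, inequality (5) gives $W_{k+1}\le e_k+\alpha_k^2v_k\le W_k$. By (3), $(K_1)$ and $(t_k-1)^2\le t_k^2-t_k$, it follows that

$$t_{k+1}^2W_{k+1}+t_kv_k\le t_k^2W_k+t_{k+1}e_k,\qquad t_{k+1}W_{k+1}\le t_{k+1}e_k+t_kv_k.$$

The first inequality and Theorem 2.2(ii) give $\sum t_kv_k<+\infty$. The second then gives $\sum t_kW_k<+\infty$, so that $W_k\to0$. For $k>N$, monotonicity yields

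$$T_kW_k\le T_NW_k+\sum_{i>N}t_iW_i.$$

Letting $k$ and then $N$ tend to infinity, we get $T_kW_k\to0$. Summing $(K_1)$ gives $t_k^2\le t_1^2+T_k$, whence $t_k^2W_k\to0$.

(ii) By (i), both $\|x_k-p_k\|^2\le2\mu_kW_k$ and $\|z_k-x_k\|^2\le2s_kt_k^2W_k$ tend to zero. Since $\Phi(p_k)\to\min\Phi$ and $\Phi$ is weakly lower semicontinuous, the weak sequential cluster points of $(x_k)$ lie in $S$.

For each $x^*\in S$, the sequence $(\mathcal E_k)$ converges by (7). Moreover $t_k^2e_k\to0$, and $(s_k)$ has a finite positive limit. Hence $\|z_k-x^*\|$ converges, and so does $\|x_k-x^*\|$. Opial's lemma (Appendix A) concludes the proof. $\square$

## 3. APPLICATION TO SOME CHOICES OF THE PARAMETERS

### 3.1. The case $\alpha_k=\frac{k-1}{k+\alpha-1}$

Let $\alpha\ge3$. The numbers $\tau_k=\frac{k+\alpha-2}{\alpha-1}$ satisfy $\tau_k=1+\alpha_k\tau_{k+1}$. Iterating this relation produces the series in $(K_0)$, with remainder $\tau_{n+1}\prod_{j=k}^n\alpha_j=\mathcal O(n^{1-\alpha})$. Hence $t_k=\tau_k$, and

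$$t_{k+1}^2-t_k^2=\frac{t_{k+1}+t_k}{\alpha-1}\le\frac2{\alpha-1}\,t_{k+1}.$$

Under $(H)$, Theorem 2.2 gives $\Phi(p_k)-\min\Phi=\mathcal O(1/k^2)$. When $\alpha>3$, Corollary 2.5 improves this to $o(1/k^2)$.

### 3.2. The case $\frac13\le\rho_k\le\frac43$

When $\rho_k>1$, the step $s_k$ exceeds $\mu_k$, and the descent rule for $\Phi_{\mu_k}$ no longer applies. The computation (6) still works, provided that the values are measured with the envelope of index $\mu_k/3$.

**Proposition 3.1.** *In $(H)$, replace $0<\rho_k\le1$ by $\frac13\le\rho_k\le\frac43$. Then Theorem 2.2 remains valid, with $\Phi_{\mu_1/3}(x_1)$ in place of $\Phi_{\mu_1}(x_1)$ in the definition of $C$.*

*Proof.* Repeat the proof of Proposition 2.1, with $e_k$ and $p_k$ replaced by

$$e_k'=\Phi_{\mu_k/3}(x_k)-\min\Phi,\qquad p_k'=\operatorname{prox}_{(\mu_k/3)\Phi}(x_k),$$

and with $q$ and $d$ unchanged. Since $\frac53-\rho-3(1-\rho)^2=(\rho-\frac13)(4-3\rho)\ge0$, the first line of (6) becomes

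$$2\mu e'_{k+1}\le2\mu\Phi(q)+3(1-\rho)^2\|d\|^2\le2\mu\Phi(q)+\big(\tfrac53-\rho\big)\|d\|^2.$$

The second bracket in (6) is unchanged, and the first becomes

$$2\langle d,r\rangle-\tfrac13\|d\|^2\le3\|r\|^2\le3\theta\|x_k-p'_k\|^2.$$

As $2\mu e_k'=2\mu\Phi(p_k')+3\|x_k-p_k'\|^2$, inequality (5) holds for $(e_k')$. The summation in the proof of Theorem 2.2 therefore applies to $(e_k')$, and we conclude from $e_k\le e_k'$ and (4). $\square$

**Remark 3.2.** The usual stability test on a quadratic envelope shows that $4/3$ cannot be increased. Let $\Phi$ be the indicator function of $\{0\}$ in $\mathbb R$. Take $\mu_k=1$, $\rho_k=\rho>4/3$, $(\alpha_k)$ as in Section 3.1, $x_0=1$ and $x_1=-1$. Then $w_k=(-1)^kx_k$ satisfies $w_0=w_1=1$ and

$$w_{k+1}=(\rho-1)\big((1+\alpha_k)w_k+\alpha_kw_{k-1}\big)>0.$$

The sum of the coefficients tends to $3(\rho-1)>1$. Hence $w_{k+1}\ge\kappa\min(w_k,w_{k-1})$ for some $\kappa>1$ and all large $k$, and $\Phi_1(x_k)=w_k^2/2\to+\infty$.

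## APPENDIX A. AUXILIARY FACTS

The existence and uniqueness of the minimizer in (1), which the definition of (RIPA) presupposes, can be found in [5, Chapter 12].

*Proof of (2).* We may assume $\Phi(\xi)<+\infty$. Compare $q$ with $q+\tau(\xi-q)$ in (1), where $0<\tau\le1$. The convexity of $\Phi$ gives

$$0\le\tau\mu\big(\Phi(\xi)-\Phi(q)\big)+\tau\langle y-q,q-\xi\rangle+\frac{\tau^2}2\|\xi-q\|^2.$$

Divide by $\tau$ and let $\tau\to0$. $\square$

The following lemma is used only in Corollary 2.5(ii).

**Lemma A.1** (Opial [11]). *Let $\emptyset\ne S\subset\mathcal H$. If $\|x_k-x^*\|$ converges for each $x^*\in S$, and all weak sequential cluster points of $(x_k)$ lie in $S$, then $(x_k)$ has a weak limit in $S$.*
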